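\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\1{\mathbf{1}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{How Hard is it to Resist Persuasion?\\ A Dichotomy and an Oracle Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As machines get better at selecting true facts to support a chosen conclusion, their audiences will increasingly depend on \emph{skepticism}: inference from what a persuader has left out. Persuading a credulous receiver is known to be NP-Complete. This paper studies the cost of skepticism.

The first result is a worst-case dichotomy for models with a fixed finite set of hypotheses and conditionally independent binary facts whose log-odds are affine in the parameter. Deciding whether a skeptic can be persuaded in truth-leaning equilibrium takes polynomial time if the claim is one-tailed, and is PSPACE-Complete for every other nontrivial claim. Hardness needs only three hypotheses and holds for telling beliefs near $0$ from beliefs near $1$. In the same models, a credulous receiver can be persuaded near-optimally in polynomial time.

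The second result concerns typical evidence. Relative to an oracle for which $\mathrm{P}=\mathrm{NP}$, there are environments with exponentially many potential facts in which some decision rule is almost always right, yet an efficient sender reduces every polynomial-size rule to essentially a coin toss.
\end{abstract}

\section{Introduction}

Artificial intelligence is lowering the cost of searching a large body of true statements for those that favor a given conclusion. Fact-checking offers no protection against this kind of influence, because every statement checks out. \citet{woj} named the search problem \emph{informational persuasion} and classified it as NP-Complete \citep[see also][]{grastien}. On his account, people are persuadable because a convincing selection of facts takes far less work to evaluate than to find.

The receiver in that account is credulous. He conditions on the facts he is shown and ignores why he was shown them. Economic theory has long prescribed a different response, which is to treat omissions as evidence \citep{grossman,milgrom,dye}. The best way to do so is well understood mathematically \citep{gr,hkp}, although experimental subjects fall short of it \citep{jin}.

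This prescription raises three questions: (1) is skepticism more demanding than the persuasion it guards against; (2) in which statistical models is it tractable; and (3) must a technology that automates persuasion also automate the defense?

Theorem~\ref{thm:dichotomy} answers the first two for a standard class of models with independent facts. Wojtowicz closes by observing that cherry-picking is easy for a one-tailed test of a Gaussian mean, and he attributes this to statistical sufficiency. For a skeptic, the decisive feature turns out to be the single tail. In our class, every other nontrivial claim gives a PSPACE-Complete problem, even when one small integer is a sufficient statistic. Theorem~\ref{thm:oracle} answers the third question negatively, relative to an oracle. It describes a world in which every NP search is easy and efficient receivers still cannot beat chance.

Closest to this paper are \citet{sher} and \citet{hmp}, who study games with evidence when every sender type is listed in the input. They give polynomial-time flow algorithms, along with NP-Hardness results for optimal rules when senders cannot present all of their evidence. Our senders can always present everything, and the difficulty comes from the number of types. \citet{hazla} prove PSPACE-Hardness for Bayesian reasoning in networks of many agents, and \citet{liu} studies the hardness of Bayesian choice from signals that no one has selected strategically. Here there is one sender and one receiver, and ordinary Bayesian updating is easy to approximate.

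\section{Skeptical Persuasion}

\begin{quote}
``The dog did nothing in the night-time.''\\
``That was the curious incident.''

\hfill---Arthur Conan Doyle, 1892
\end{quote}

There are a prior $\pi$, a focal event $E$, and potential facts $F_1,\dots,F_N$, each of which is an event. The sender observes the set $X\subseteq\{1,\dots,N\}$ of facts that are true and reports a subset $R\subseteq X$. She wants the receiver to believe $E$. A \emph{credulous} receiver believes $\pi(E\mid X\supseteq R)$.

A \emph{skeptical} receiver holds equilibrium beliefs $b(R)$. That is, the sender maximizes $b$, and $b$ follows Bayes' rule on reports that are sent. We use the \emph{truth-leaning} equilibria of \citet{hkp}. In these, the sender reports everything whenever doing so is optimal, and an unsent report is taken at face value, $b(R)=\pi(E\mid X=R)$. Write
\[
u(X)=\max_{R\subseteq X} b(R).
\]
Suppose every $X$ has positive probability. The equivalence theorem of \citet{hkp}, applied to quadratic loss, says that truth-leaning equilibria exist and all have the same $u$, namely
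\begin{equation}\label{eq:iso}
u=\operatorname*{arg\,min}_{g\text{ nondecreasing}}\ \E\big[(g(X)-\1_E)^2\big],
\end{equation}
where sets are ordered by inclusion. Thus $u$ is also the best outcome for a receiver who can commit to his responses in advance.

\begin{definition}[\textbf{Skeptical Persuasion}]
Fix a finite set of hypotheses $\Theta\subset\mathbb{Z}^d$ and a nonempty proper subset $E\subset\Theta$. An instance gives, in binary, a rational prior on $\Theta$, positive rationals $c_{i0},\dots,c_{id}$ for each fact, a set $X_0$ of true facts, and a rational threshold $p$. Given $\theta$, the facts are independent and $F_i$ has odds
\[
c_{i0}\,c_{i1}^{\theta_1}\cdots c_{id}^{\theta_d}.
\]
Is $u(X_0)\ge p$?
\end{definition}

This is the logistic model. Call the claim $E$ \emph{one-tailed} if $\Theta$ lies on a line and $E$ is an initial or final segment of it. With $\Theta=\{-1,0,1\}$, the claim ``the treatment helps'' is one-tailed. The claims ``it has some effect'' and ``it has no effect'' are not.

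A receiver might care only about being right most of the time. The second definition measures this.

\begin{definition}[\textbf{Accuracy}]
A \emph{rule} accepts or rejects each report. The sender submits an accepted report whenever she has one. The rule's \emph{accuracy} is the probability that it accepts when $E$ holds or rejects when $E$ fails.
\end{definition}

Both theorems exploit the same regress. A report should be discounted if senders with weak cases could have produced it. Those senders can be ignored, however, if they would have preferred some other report, and whether they would depends on how far \emph{that} report is discounted. Credulous persuasion asks whether some report works. Skepticism alternates between ``some'' and ``every'' an unbounded number of times.

\section{Formal Results}

\begin{theorem}\label{thm:dichotomy}
Fix $\Theta$ and $E$ as in Definition 1.
\begin{enumerate}
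\item[(a)] A report that brings a credulous receiver within $\varepsilon$ of the highest attainable belief can be found in time polynomial in the input length and $1/\varepsilon$.
\item[(b)] If $E$ is one-tailed, $u(X_0)$ can be computed in polynomial time.
\item[(c)] Otherwise, skeptical persuasion is PSPACE-Complete. For every fixed $\varepsilon\in(0,\frac12)$, it is PSPACE-Hard to distinguish $u(X_0)\ge1-\varepsilon$ from $u(X_0)\le\varepsilon$. This holds even if the prior is supported on three hypotheses, for which $X$ has an integer sufficient statistic of polynomial range.
\end{enumerate}
\end{theorem}

We first prove two lemmas. An \emph{up-set} is a family of sets closed under taking supersets. Let $w_t(X)=\pi(E,X)-t\,\pi(X)$, and let $w_t(U)$ be the sum of $w_t$ over a family $U$. The first lemma is a standard property of isotonic regression.

\begin{lemma}\label{lem:level}
The family $\{u\ge t\}$ maximizes $w_t$ among up-sets and contains every other maximizer.
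\end{lemma}

\begin{proof}
For an up-set $U$ and $\gamma>0$, the function $u+\gamma\1_U$ is nondecreasing. Hence \eqref{eq:iso} gives $\E[\1_U(\1_E-u)]\le0$. If $U=\{u\ge t\}$, small negative $\gamma$ is also allowed, so equality holds. Therefore
\[
w_t(U)\le \E[\1_U(u-t)]\le \E[\max(u-t,0)]=w_t(\{u\ge t\}).
\]
The second inequality is strict if $u<t$ somewhere on $U$.
\end{proof}

The second lemma concerns a \emph{balancing game}. A challenger owns a set $\A$ of items and a defender owns a disjoint set $\D$. Each item has an integer weight. A position $(A,D)$ records the items each has played, and is \emph{balanced} if their total weight is $0$ or $1$. Play starts at $(\varnothing,\varnothing)$. In each round, the defender plays any number of her unused items and must leave a balanced position. The challenger then plays one unused item, and loses if he has none. Thus $(A,D)$ is \emph{winning} for the defender exactly when
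\begin{equation}\label{eq:win}
\begin{gathered}
\text{for some } D'\supseteq D,\ (A,D')\text{ is balanced and}\\
(A\cup\{i\},D')\text{ is winning for every } i\in\A\setminus A.
\end{gathered}
\end{equation}
Subset-sum games with binary weights and a prescribed order of play are known to be PSPACE-Complete \citep{fj}. We need small weights, and our challenger chooses the order.

\begin{lemma}\label{lem:game}
Deciding whether $(\varnothing,\varnothing)$ is winning is PSPACE-Hard, even with weights written in unary.
\end{lemma}

\begin{proof}
We reduce from quantified Boolean formulas through an intermediate game.

\medskip\noindent\textbf{A labeling game:} Each vertex $j$ of a multigraph has two lists, $L_j^0$ and $L_j^1$, of permitted $0/1$ labelings of its incident edges. The challenger repeatedly names a new vertex $j$ and a bit $y$. The defender must pick a labeling from $L_j^y$ that agrees with her earlier picks. She wins if she handles every vertex.

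Write the quantifier-free part of the formula as a circuit with fan-in and fan-out at most two, in which every variable is used. The vertices $1,\dots,n$ are the variables in quantifier order, followed by the gates in topological order, with the output gate last. Each wire is an edge. Two further edges form a \emph{link} from $j$ to $j+1$, and their labels encode one of four modes: \textsf{normal}, $\mathsf{bet}_0$, $\mathsf{bet}_1$, or \textsf{free}. Every degree is at most $8$. The list $L_j^y$ permits the following pairs of incoming and outgoing modes.
\begin{itemize}
\item $\mathsf{normal}\to\mathsf{normal}$, provided the wires are labeled correctly. A universal variable must put $y$ on its outgoing wires, an existential variable must put a common value on them, a gate must compute its function, and the output gate must evaluate to $1$.
\item $\mathsf{normal}\to\mathsf{bet}_c$ and $\mathsf{bet}_c\to\mathsf{bet}_c$ for either $c$, as well as $\mathsf{bet}_y\to\mathsf{free}$ and $\mathsf{free}\to\mathsf{free}$. In these cases the wire labels are unrestricted.
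\end{itemize}
Vertex $1$ is treated as having incoming mode \textsf{normal}. At vertex $n$, only transitions ending in \textsf{normal} or \textsf{free} are permitted.

If the formula is false, the challenger names the vertices in order and follows a winning strategy for the universal variables. A defender who stays in mode \textsf{normal} fails at the output gate. If she switches to $\mathsf{bet}_c$, he uses the bit $1-c$ from then on, and she again fails at vertex $n$.

If the formula is true, the defender follows a winning strategy for the existential variables, in mode \textsf{normal}, for as long as the vertices arrive in order. Suppose that after $1,\dots,j-1$ the challenger names some $k>j$, with bit $y$. She then settles all remaining labels at once. The links between $j$ and $k$ get $\mathsf{bet}_y$, later links get \textsf{free}, and unlabeled wires get $0$. These labels are permitted at $k$, and at every other remaining vertex under either bit. So she wins exactly when the formula is true.

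\medskip\noindent\textbf{From labels to weights:} Add $n$ isolated dummy vertices, which permit the empty labeling under either bit. For each edge $e$, create two \emph{tokens} $(e,0)$ and $(e,1)$, and number all tokens $1,2,\dots$. A labeling $\beta$ at vertex $j$ \emph{needs} the token $(e,\beta_e)$ if $j$ is the smaller endpoint of $e$, and $(e,1-\beta_e)$ if it is the larger. Labelings at two vertices then agree exactly when they need no common token.

Let $m(z)=(1,z,\dots,z^8)$. We first give the items weights in $\mathbb{Z}^{12}$:
\[
\begin{array}{ll}
\text{challenger, for each vertex } j: & (0,\ 1,\ j,\ \mathbf{0}),\\[2pt]
\text{defender, for each token } z: & (0,\ 0,\ 0,\ m(z)),\\[2pt]
\text{defender, for each } j,\ y,\ \beta\in L_j^y: & \big((-1)^y,\ -1,\ -j,\ -\sum_{z\text{ needed by }\beta}m(z)\big).
\end{array}
\]
Call a total balanced if its first coordinate is $0$ or $1$ and the others vanish.

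In the first round the defender can play nothing, by the second and fourth coordinates. Now suppose the challenger plays $j$ from a balanced position with first coordinate $y$. The second coordinate forces the defender to play exactly one labeling item. The third forces it to belong to $j$, and the first forces its bit to be $y$. The tokens she plays must have the same power sums, of orders $0$ through $8$, as the at most eight tokens needed. By Newton's identities, they are the needed tokens. Conversely, any such reply restores balance, with first coordinate $1-y$.

This is the labeling game with the bits forced to alternate. The challenger loses nothing by the restriction, since he can name a dummy before any real vertex whose bit would be wrong.

Finally, let $M$ be the sum of the absolute values of all entries. Read each vector as an integer in base $2M+3$, with the first coordinate least significant. Representations with digits in $[-M,M]$ are unique, so the balanced positions are unchanged. There are twelve digits, so the weights are polynomially bounded.
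\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We take the claims in order.

\medskip\noindent\textbf{Credulous receivers:} Round each $\ln\pi(F_i\mid\theta)$ to a multiple of $\varepsilon/2N$, with error at most $\varepsilon/2N$. Each report then has a vector of rounded log-likelihoods, indexed by $\Theta$. The logarithms are polynomially bounded and $\Theta$ is fixed, so there are polynomially many such vectors. Dynamic programming over the facts in $X_0$ finds one report for each attainable vector. Two reports with the same vector have log-likelihoods within $\varepsilon$, and hence posteriors within $\varepsilon$. Output the best report found.

\medskip\noindent\textbf{One-tailed claims:} Order $\Theta$ along its line so that $E$ is a final segment. The odds of each fact are monotone in this order. Let $I$ be the set of facts whose odds increase, and put $f(X)=\pi(E\mid X\cap I)$. This corresponds to the familiar strategy of disclosing only good news \citep{shin}. It can be evaluated in polynomial time, and we show that $f=u$.

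Adding a fact in $I$ to $X$ multiplies the posterior weights by an increasing function of $\theta$, so $f$ is nondecreasing. Let $g$ be any nondecreasing function. The facts outside $I$ are independent given $\theta$, with probabilities nonincreasing in $\theta$. Hence $\E[g\mid\theta,X\cap I]$ is nonincreasing in $\theta$, whereas $\1_E$ is nondecreasing. Their covariance given $X\cap I$ is therefore at most zero, which yields $\E[g(f-\1_E)]\ge0$. Since $\E[f(f-\1_E)]=0$,
\[
\E[(g-\1_E)^2]-\E[(f-\1_E)^2]=\E[(g-f)^2]+2\,\E[g(f-\1_E)]\ge0.
\]
So $f$ solves \eqref{eq:iso}.

\medskip\noindent\textbf{PSPACE:} Clear denominators so that $w_p$ takes integer values of polynomial length, each computable in polynomial time. Put $w=2w_p+\1_{\{X_0\}}$. By Lemma~\ref{lem:level}, $u(X_0)\ge p$ exactly when some maximizer of $w_p$ contains $X_0$. This happens exactly when the maximum of $w$ over up-sets is odd.

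Form a bipartite graph with $w(X)$ left copies of each set $X$ of positive weight and $|w(Y)|$ right copies of each set $Y$ of negative weight. Join the copies when $X\subseteq Y$. An up-set $U$ gives a vertex cover, consisting of the left copies outside $U$ and the right copies inside it. Every vertex cover contains one of this form: take $U$ to be generated by the sets that have an uncovered left copy. By K\H{o}nig's theorem, $\max_U w(U)$ is the total positive weight minus the size of a maximum matching.

Whether a matching of a given size exists reduces to perfect matching by adding dummy vertices. Bipartite perfect matching on $n$ vertices has uniform circuits of size $n^{O(\log n)}$ and depth $O(\log^2 n)$ \citep{fgt}, so it is decidable in polylogarithmic space. Our graph has exponentially many vertices, and its entries can be recomputed as needed in polynomial space. Hence skeptical persuasion is in PSPACE.

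\medskip\noindent\textbf{PSPACE-Hard:} Suppose $E$ is not one-tailed. We claim there are hypotheses $\theta^-,\theta^0,\theta^+$ and a vector $h\in\mathbb{Z}^d$ such that $E$ separates $\theta^0$ from both $\theta^-$ and $\theta^+$, and
\[
k_+=h\cdot(\theta^+-\theta^0)\ge1,\qquad k_-=h\cdot(\theta^0-\theta^-)\ge1.
\]
If $\Theta$ lies on a line, this holds because $\1_E$ is not monotone along it. Otherwise, take a point in $E$, a point outside $E$, and a third point off their line. Let $\theta^\pm$ be the two that agree on membership in $E$. The vectors $\theta^\pm-\theta^0$ are linearly independent, so a suitable $h$ exists.

We may assume $\theta^0\in E$. Indeed, negate every fact and replace $E$ by its complement. This inverts all odds and, by \eqref{eq:iso}, replaces $u(X)$ by $1-u(X^c)$. PSPACE is closed under complement.

Take a balancing game with unary weights, and create one fact for each of its $N$ items. Identify the position $(A,D)$ with the set $X=A\cup(\D\setminus D)$. The challenger thus adds facts and the defender removes them. Let $s(X)$ be the total weight played, and call $r(X)=|A|+|D|$ the \emph{rank}. With $S$ the sum of the absolute weights, put
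\[
\lambda=\lceil4/\varepsilon\rceil,\qquad H=3\lambda^{(2S+3)\max(k_-,k_+)},\qquad \Lambda=2^NH\lambda.
\]
Give all other hypotheses probability zero and, for a normalizing constant $\kappa$, set
\begin{align*}
\pi(\theta^0,X)&=\kappa\,\Lambda^{r(X)},\\
\pi(\theta^+,X)&=\kappa\,\Lambda^{r(X)}\lambda^{k_+(2s(X)-3)},\\
\pi(\theta^-,X)&=\kappa\,\Lambda^{r(X)}\lambda^{-k_-(2s(X)+1)}.
\end{align*}
If item $i$ has weight $a_i$, adding fact $i$ to $X$ multiplies $\pi(\theta,X)$ by
\[
\big(\Lambda\,\lambda^{2a_i\,h\cdot(\theta-\theta^0)}\big)^{\pm1},
\]
with exponent $+1$ for $i\in\A$ and $-1$ for $i\in\D$. So the facts are conditionally independent with these odds, as Definition 1 requires. The prior weight of $\theta$ is $\pi(\theta,\varnothing)$ times the product, over all facts, of one plus the odds. Because the weights are unary, all of these numbers can be computed in polynomial time. The likelihood ratios depend only on $s(X)$, so it is a sufficient statistic.

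If $X$ is balanced, then $\pi(E\mid X)\ge1-2/\lambda\ge1-\varepsilon/2$. Otherwise $\pi(E\mid X)\le1/\lambda\le\varepsilon/2$. Fix $t\in\{\varepsilon,1-\varepsilon\}$. Then $w_t(X)$ is positive for balanced $X$ and negative for all other $X$, and
\[
\tfrac{\varepsilon}{2}\,\kappa\Lambda^{r(X)}\le|w_t(X)|\le H\kappa\Lambda^{r(X)}.
\]
By the choice of $\Lambda$, each $|w_t(X)|$ exceeds the sum of $|w_t|$ over all sets of lower rank.

Let $U^*$ be the family of winning positions. By \eqref{eq:win}, shrinking $D$ preserves winning. Adding an item $i$ to $A$ does too, because $(A\cup\{i\},D')$ is winning and $D\subseteq D'$. Hence $U^*$ is an up-set. Let $U$ be any other up-set, and let $X=(A,D)$ have maximum rank in the symmetric difference of $U$ and $U^*$.
\begin{itemize}
\item Suppose $X\in U^*\setminus U$, and take $D'$ from \eqref{eq:win}. The position $(A,D')$ is winning and is a subset of $X$, so it also lies in $U^*\setminus U$. Maximality forces $D'=D$. Thus $X$ is balanced.
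\item Suppose $X\in U\setminus U^*$. If $X$ were balanced, some $(A\cup\{i\},D)$ would be losing. That position is a superset of $X$, so it would lie in $U\setminus U^*$ and have higher rank. Thus $X$ is not balanced.
\end{itemize}
Every term of maximum rank in $w_t(U^*)-w_t(U)$ is therefore positive, and any one of them outweighs all lower terms. So $U^*$ is the unique maximizer for both values of $t$. Lemma~\ref{lem:level} gives
\[
\{u\ge1-\varepsilon\}=U^*=\{u\ge\varepsilon\}.
\]
Taking $X_0=\D$, the starting position, and applying Lemma~\ref{lem:game} completes the proof.
\end{proof}

We now turn to typical evidence. Let $G$ be a bipartite graph whose sides $V_0$ and $V_1$ are copies of $\{0,1\}^\ell$. Its \emph{environment} has a uniformly random state in $V_0\cup V_1$ and focal event $E=V_1$. For each $y\in V_1$ there is a fact $F_y$, which is true at $y$ and at the neighbors of $y$.

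A rule has \emph{size} at most $s$ if its verdict on each one-fact report $\{y\}$ is computed from $y$ by a circuit with an $s$-bit description. The circuit may query an oracle. The description may depend on $G$ in any way, and the rule's treatment of other reports is unrestricted.

\begin{theorem}\label{thm:oracle}
There are an oracle $O$ and graphs $G_1,G_2,\dots$ such that $\mathrm{P}^O=\mathrm{NP}^O$ and each edge of $G_\ell$ can be checked with one query to $O$. For all large $\ell$, with $s=\lfloor2^{\ell^{1/3}}\rfloor$, the environment of $G_\ell$ has the following properties.
\begin{enumerate}
\item[(a)] Some rule has accuracy at least $1-1/s$.
\item[(b)] Every rule of size at most $s$, with oracle $O$, has accuracy at most $\frac12+1/s$. A sender with oracle $O$ enforces this bound in time polynomial in $\ell$ and the size of the rule.
\end{enumerate}
\end{theorem}

The construction conceals the structure of a graph behind layers of rare, high-degree vertices. That idea comes from lower bounds for local matching algorithms \citep{pr,kmw}. To use it against circuits, we prove a variant of the switching lemma of \citet{hastad} by the encoding method of \citet{razborov}.

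Fix an integer $k\ge4$, and put $\delta=1/(4k)$ and $q=\delta^9$. Regard the edges of a bipartite graph as Boolean variables. Independently, make each vertex a \emph{hub} with probability $\delta$, let each hub \emph{mark} each incident edge with probability $\delta$, and make each edge \emph{live} with probability $q$. The resulting \emph{hub restriction} sets marked edges to $1$, leaves unmarked live edges free, and sets the rest to $0$.

\begin{lemma}\label{lem:switch}
On any bipartite graph, a hub restriction turns a DNF with terms of at most $k$ literals into a function of decision-tree depth less than $k$, except with probability at most $2^{-k}$.
\end{lemma}

\begin{proof}
Let $\xi$ denote the full random outcome (hubs, marks, and live edges) and $\rho$ its restriction. Consider the decision tree that repeatedly finds the first term not yet falsified and queries all of its free variables. It stops when that term is satisfied or no term remains. Call $\xi$ \emph{bad} if some path makes at least $k$ queries.

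For each bad $\xi$, fix such a path and keep its first $k$ queries. They form nonempty blocks $Q_1,\dots,Q_h$, drawn from terms $T_1,\dots,T_h$. Let $Q$ be their union, and let $W$ be the set of at most $2k$ endpoints of edges in $Q$. Each edge in $Q_i$ has a \emph{path value}, given by the path, and a \emph{term value}, which satisfies its literal in $T_i$. Let $\rho_i$ extend $\rho$ by the path values on $Q_1,\dots,Q_{i-1}$. Then $T_i$ is the first term not falsified by $\rho_i$.

\medskip\noindent\textbf{Encoding:} Associate with $\xi$ every outcome $\xi'$ obtained as follows. Make the edges of $Q$ non-live. Have each edge of $Q$ with term value $1$ marked by \emph{both} endpoints, and let $Z\subseteq W$ be the set of vertices that must newly become hubs for this purpose. The new hubs mark no other edge occurring in $T_1,\dots,T_h$, and their remaining marks are arbitrary. Nothing else changes.

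There are at most $2k$ new hubs, $2k$ required marks, and $2k^2$ forbidden marks. The associated outcomes therefore have total probability at least
\begin{equation}\label{eq:gain}
\Pr(\xi)\Big(\frac{1-q}{q}\Big)^k\delta^{4k}(1-\delta)^{2k^2}\ \ge\ \Pr(\xi)\Big(\frac{\delta^4}{4q}\Big)^k.
\end{equation}

\medskip\noindent\textbf{Decoding:} We recover $W$ from $\xi'$ one vertex at a time. Suppose a proper subset $W'$ has been found. Let $Q_i$ be the first block with an endpoint outside $W'$. Form a restriction $\tau$ from $\xi'$ in three steps:
\begin{enumerate}
\item Erase all marks made by vertices in $Z\cap W'$.
\item Give $Q_1,\dots,Q_{i-1}$ their path values.
\item Give every other edge of $Q$ with both endpoints in $W'$ its term value.
\end{enumerate}
All edges of $Q_i,\dots,Q_h$ now have their term values. To see this, consider one with an endpoint outside $W'$. If its term value is $1$, that endpoint still marks it. If its term value is $0$, it is unmarked and non-live. Outside $Q$, the restriction $\tau$ differs from $\rho$ only on edges marked by vertices in $Z\setminus W'$, and those edges do not occur in $T_i$. Hence $\tau$ does not falsify $T_i$.

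Let $T$ be the first term not falsified by $\tau$. If $T=T_i$, it contains $Q_i$. If $T$ comes earlier, then $\rho_i$ falsifies it, so it contains an edge marked by a vertex in $Z\setminus W'$. In both cases one of the at most $2k$ endpoints appearing in $T$ lies in $W\setminus W'$. Take such a vertex next.

Number the vertices of $W$ in this order of discovery. A decoder can run the process given $\xi'$ and the following advice:
\begin{itemize}
\item for each edge of $Q$, in query order, the numbers of its endpoints, its two values, and whether it ends a block, for at most $(32k^2)^k$ possibilities;
\item the set of numbers belonging to $Z$, for at most $4^k$ possibilities;
\item the position of each new vertex within $T$, for at most $(2k)^{2k}$ possibilities.
\end{itemize}
The decoder learns $Q$ and $Z$, which together with $\xi'$ determine $\xi$. So each $\xi'$ is associated with at most $(512k^4)^k$ bad outcomes. Summing \eqref{eq:gain} over bad $\xi$ gives
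\[
\Pr(\text{bad})\le\Big(\frac{2048\,k^4q}{\delta^4}\Big)^k=(8\delta)^k\le2^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We choose the graphs at random, independently for each $\ell$.

\medskip\noindent\textbf{The graphs:} Put
\[
n=2^\ell,\qquad m=\lfloor\sqrt\ell\rfloor,\qquad \delta=2^{-\lfloor\ell/(18(m+1))\rfloor},
\]
with $k=1/(4\delta)$ and $q=\delta^9$ as above. Then $k=2^{\Theta(\sqrt\ell)}$ and $q^{m+1}\ge n^{-1/2}$. For the finitely many $\ell$ with $k<4$, let $G_\ell$ be empty.

Start with all $n^2$ possible edges free. Apply $m$ hub restrictions in succession, each to the graph of edges still free. Let $G_\ell$ consist of the edges set to $1$. For comparison, form $G_\ell^+$ by adding to $G_\ell$ each remaining free edge independently with probability $q$.

Consider a circuit on the edge variables with $M$ gates and at most $m$ layers of unbounded fan-in AND and OR gates, with negations allowed anywhere. An OR of decision trees of depth at most $k$ is a DNF with terms of at most $k$ literals, and an AND is the negation of such a DNF. Apply Lemma~\ref{lem:switch} to one layer per restriction. Except with probability $M2^{-k}$, the circuit becomes a decision tree of depth at most $k$. The path that this tree follows on $G_\ell$ meets an added edge with probability at most $kq$. Hence
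\begin{equation}\label{eq:fool}
\Pr(\text{the circuit differs on } G_\ell\text{ and }G_\ell^+)\le M2^{-k}+kq.
\end{equation}

Now imagine drawing the liveness bits for all $m$ rounds, and the final addition bit, in advance for every pair. A pair whose $m+1$ bits all succeed is either marked at some point or added at the end. So $G_\ell^+$ contains a random bipartite graph with edge probability at least $n^{-1/2}$. By Hall's theorem, a graph with no perfect matching has $j$ vertices on one side and $n-j+1$ on the other with no edge between them, for some $j\le(n+1)/2$. Thus $G_\ell^+$ lacks a perfect matching with probability at most $2\sum_{j\ge1}n^{2j}e^{-j\sqrt n/2}=O(1/n)$.

\medskip\noindent\textbf{The oracle:} We use the standard recursive encoding \citep{bgs}, which \citet{aik} also combine with circuit lower bounds. For $x,y\in\{0,1\}^\ell$, put $0xy$ in $O$ when $(x,y)$ is an edge of $G_\ell$. Put $1z$ in $O$ when $z$ is a padded description of an oracle circuit, the unpadded description has length at most $|z|/2$, and the circuit is satisfiable with oracle $O$. A circuit's number of wires and query lengths are bounded by its description length, so this is well defined. Satisfiability of oracle circuits is $\mathrm{NP}^O$-Complete. Hence $\mathrm{P}^O=\mathrm{NP}^O$ for any choice of graphs.

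Fix every graph except the one at level $\ell$. Whether $1z\in O$ is an OR, over assignments to the wires of the described circuit, of ANDs of oracle bits or their negations. Those bits concern strings at most half as long. So the oracle bits for all strings of length at most $s$ are computed from the edges at level $\ell$ by a circuit of depth $O(\log s)$ with $2^{O(s)}$ gates.

\medskip\noindent\textbf{An accurate rule:} Accept exactly the reports $\{y\}$ such that $y$ was never a hub. Every edge of $G_\ell$ touches a hub, so this rule errs only at states that were hubs. Their expected fraction is at most $m\delta$. By Markov's inequality, (a) fails with probability at most $sm\delta=2^{-\Omega(\sqrt\ell)}$.

\medskip\noindent\textbf{No small accurate rule:} A rule that accepts the empty report has accuracy $\frac12$. For any other rule, let $C$ be the set of $y$ for which $\{y\}$ is accepted, and let $\Gamma(C)\subseteq V_0$ be its neighborhood. A sender who merely searches for one accepted true fact holds the accuracy to
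\[
\tfrac12+\tfrac12\Delta(C),\qquad\text{where }\Delta(C)=\frac{|C|-|\Gamma(C)|}{n}.
\]
This is an $\mathrm{NP}^O$ search, so she can perform it in polynomial time. It remains to show that $\Delta(C)\le2/s$ for each of the at most $2^{s+1}$ circuits of size at most $s$.

Consider the following test on the graph at level $\ell$. Draw $s^4$ independent uniform pairs $(x,y)\in V_0\times V_1$. For each circuit, estimate $\Delta(C)$ by the average of $\1_{y\in C}-\1_{x\in\Gamma(C)}$. Accept if some estimate exceeds $1/s$. For any fixed graph, Hoeffding's inequality shows that all estimates have error less than $1/s$, except with probability $\eta=2^{s+2}e^{-s^2/2}$. Outside that event, the test accepts if some $\Delta(C)>2/s$. It rejects if the graph has a perfect matching, since then $\Delta(C)\le0$ for every $C$.

Once the samples are fixed, the test is a shallow circuit in the edges. Membership in $C$ is an OR of ANDs of oracle literals, and membership in $\Gamma(C)$ takes two more layers. Each comparison is a function of $2s^4$ such bits, so it can be written as a DNF. One final OR ranges over the circuits. The total depth is $O(\log s)\le m$ for large $\ell$, and there are $2^{O(s^4)}$ gates, where $s^4=o(k)$. By \eqref{eq:fool}, (b) fails with probability at most
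\[
2\eta+2^{O(s^4)-k}+kq+O(1/n)=2^{-\Omega(\sqrt\ell)}.
\]
Both failure probabilities are summable over $\ell$. By the Borel--Cantelli lemma, almost every choice of graphs satisfies (a) and (b) for all large $\ell$.
\end{proof}

\section{Discussion}

Models of disclosure usually assume that receivers discount reports correctly, and failures to do so are treated as behavioral anomalies. Theorem~\ref{thm:dichotomy} shows how strong that assumption is. With three hypotheses and independent facts, a receiver who holds even roughly correct equilibrium beliefs after every report cannot run in polynomial time unless $\mathrm{NP}=\mathrm{PSPACE}$. If he could, a persuasive report would be a short certificate for a PSPACE-Hard problem. The same argument applies if the sender supplies a short justification that he only has to check. The ease of adoption that \citet{woj} identifies therefore depends on the receiver's credulity.

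The dichotomy also suggests why the difficulty is easy to overlook. Classical examples concern claims such as ``the product is good,'' for which each fact is good news or bad news regardless of context. Claims such as ``the drug has no effect'' can be undermined from two directions, so a favorable report may conceal facts on either side. Within the logistic model, a forum that restricts advocates to one-tailed claims about a single parameter keeps the receiver's problem tractable. No other nontrivial claim does so in the worst case, unless $\mathrm{P}=\mathrm{PSPACE}$.

Theorem~\ref{thm:oracle} bears on the hope that receivers can protect themselves by using the same tools as senders. In the world it describes, both sides can solve every NP search problem. They can also approximate Bayesian posteriors, since approximate counting lies in the polynomial hierarchy \citep{stockmeyer}. The evidence is good enough to settle almost every case. Even so, an efficient sender leaves an efficient receiver no better than chance, up to a vanishing margin. Any proof that automating search also automates skepticism must therefore fail to relativize.

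Each result has limits. The instances in Theorem~\ref{thm:dichotomy} use exponentially lopsided odds, and the hard set of facts is exponentially unlikely, so the theorem does not preclude rules that do well on average in those models. Theorem~\ref{thm:oracle} concerns average performance, but it needs an oracle and exponentially many correlated facts. We have not determined whether, without an oracle, it is PSPACE-Hard to approximate the best attainable accuracy in succinctly described environments.

\end{document}
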